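\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{\sc Remark}[section]
\numberwithin{equation}{section}
\def\pr{\textsf{P}}
\def\ep{\textsf{E}}
\def\Cov{\textsf{Cov}}
\def\bt{{\bm\theta}}
\def\br{{\bm\rho}}
\def\bc{{\bm c}}
\def\R{\mathbb R}

\begin{document}

\title{Immigrated Urn Models under Time Trends --\\ Efficiency and Its Exact Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Response-adaptive designs that attain the Cram\'er--Rao bound for any target allocation are now available, but their theory assumes that the response distributions do not change during the trial. We let the parameter $\bt_m$ of the $m$-th of $n$ subjects be arbitrary and unknown, and measure the trend by $V=\sum_m\|\bt_m-\bt_{m-1}\|^2$. For any number of treatments and any smooth nonconstant target, we construct an urn with immigration that follows the moving target and attains the time-averaged bound, uniformly over $V\le v_n$, whenever $v_n=o(\sqrt n)$. No design can do so for larger $v_n$: the minimax error of the treatment counts and response totals has order $\sqrt n+v_n$. For H\"older trends the critical exponent is $1/4$.

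The threshold singles out the targets of immigrated urns with linear adding rules. Over $V\le\delta\sqrt n$, the least possible distance from the efficient normal law has order $\delta$ for these targets and order $\delta^{1/5}$ for all others. They are also the only targets for which one design is efficient under every trend with $V=o(\sqrt n)$.
\end{abstract}

\section{Introduction}

1.1. {\em Efficient designs and time trends.} A response-adaptive design uses the accumulating outcomes of a clinical trial to steer the treatment proportions towards a target $\br(\bt)$ that depends on an unknown parameter. The target expresses a compromise between ethics and power (Rosenberger et al., 2001), and variability around it costs power (Hu and Rosenberger, 2003). Hu, Rosenberger and Zhang (2006) obtained a Cram\'er--Rao bound for this variability. Designs that attain it are called efficient.

The drop-the-loser rule of Ivanova (2003) is efficient for one particular target. Zhang, Hu, Cheung and Chan (2011) placed it in the class of immigrated urn (IMU) models. An IMU with immigration rates $\bm a$ and subcritical mean adding matrix $\bm H$ has limiting allocation proportional to $\bm a'(\bm I-\bm H)^{-1}$. By their Theorem 2.3, it is efficient if $\bm a$ is constant and the adding rule is linear in the sufficient statistic. Other targets can be reached by putting estimates into $\bm a$; with a constant adding rule the variance is then twice the bound. Efficiency for arbitrary targets was obtained with biased coins, by Hu, Zhang and He (2009) for two treatments, and by Alkhnefr, Hu and Zhai (2025), Yagouti, Degenne and Kaufmann (2026) and Zhang (2026) for several. Zhang (2026) also gives efficient designs with asymptotically optimal selection bias and entropy.

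All of these efficiency results assume identically distributed responses on each treatment. Trials last for years, however, and the patient mix, the supportive care and the disease itself may change. Such time trends are among the main objections to response-adaptive randomization (Villar, Bowden and Wason, 2018; Robertson et al., 2023). The limit theorems for heterogeneous responses that we know of (Bai and Hu, 1999, 2005; Duan and Hu, 2009) concern heterogeneity that dies out, so that a single limiting target remains. Work on drifting bandits, such as Sahu and Wells (2026), studies regret and the precision of estimated effects rather than the variability of allocation.

When a trend persists, the target moves, and the $m$-th subject ought to be randomized according to $\br(\bt_m)$. Neither of the two known routes to efficiency suffices for this. Matching the allocation to full-history estimates can miss the moving target by order $n$ after one change point (Remark \ref{rem:history}). A rule with very short memory adapts, but its small lags can add up to much more than $\sqrt n$ (Example 1).

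\medskip
1.2. {\em Aims and plan of the paper.} We determine how much a trial can drift before efficient allocation becomes impossible. The relevant quantity is the quadratic variation $V$ of the parameter sequence. The contributions are the following.
\begin{enumerate}
\item[(a)] We extend the information bound to moving targets, and construct an urn that attains it for any smooth target under any prescribed budget $V\le v_n=o(\sqrt n)$. The trend may be nonmonotone, discontinuous, rougher than Brownian motion, and different on each treatment.
\item[(b)] We show that this range is exact, by finding the minimax error over all designs for every budget.
\item[(c)] We prove a converse to the efficiency theorem for IMU models. Among all targets, those of the form $\bm a'(\bm I-\bm H)^{-1}$ with a linear adding rule are precisely the ones for which efficiency requires no knowledge of the budget. For all other targets we find the order of the loss.
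\end{enumerate}

Several ideas are borrowed. The exponent $1/4$ and the failure of adaptation have analogues for quadratic functionals (Bickel and Ritov, 1988; Efromovich and Low, 1996), and our lower bounds use the random-sign mixtures of that literature (Ingster and Suslina, 2003). Exactly unbiased random probabilities are the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). We build ours by unbiased estimation of approximating polynomials, as in Lepski, Nemirovski and Spokoiny (1999); see Jiao and Han (2020) for bias correction through Bernstein operators. The link between efficiency and linear relations among sufficient statistics goes back at least to DeGroot (1959). The additional difficulty here is that the ``estimator'' is the allocation itself, which must be made sequentially and cannot be revised.

Section 2 contains the design and the main results. Section 3 gives examples and Section 4 concludes. The proofs are in the appendix.

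\section{The tracking urn model}

2.1. {\em The basic framework.} There are $n$ subjects and $K\ge2$ treatments. Subject $m$ has potential responses $\bm\xi_m=(\xi_{m,1},\ldots,\xi_{m,K})$, with $\xi_{m,k}\in\R^{d_k}$. All the $\xi_{m,k}$ are independent, and $\ep\bm\xi_m=\bt_m=(\theta_{m,1},\ldots,\theta_{m,K})$ lies in a set $\Theta\subset\R^d$, where $d=\sum_kd_k$. A {\em trend} is any nonrandom sequence $\tau=(\bt_1,\ldots,\bt_n)$ in $\Theta$. Its quadratic variation is
$$V=V(\tau)=\sum_{m=2}^n\|\bt_m-\bt_{m-1}\|^2 .$$

The assignment $\bm X_m$ is the $k$-th unit vector $\bm e_k$ if subject $m$ receives treatment $k$, and then $\xi_{m,k}$ is observed at once. A {\em design} is any rule that chooses $\bm X_m$ from the earlier observations and external randomization. It may depend on $n$ but not on $\tau$. Let $\mathcal F_m$ be generated by all responses and randomization up to subject $m$.

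Vectors are columns, and a prime denotes transposition. For $\bm x\in\R^K$ and $\bm y=(y_1,\ldots,y_K)\in\R^d$, put $\bm x\circ\bm y=(x_k,\,x_ky_k)_{k\le K}\in\R^{K+d}$. The result of the trial is the table
$$\bm T_n=\sum_{m=1}^n\bm X_m\circ\bm\xi_m=(N_{n,k},\,S_{n,k})_{k\le K},$$
where $N_{n,k}$ is the number of subjects on treatment $k$ and $S_{n,k}$ is the sum of their responses. We call the $K$ coordinates occupied by $\bm N_n=(N_{n,k})$ the {\em count coordinates}. If every subject were randomized by the current target, the expected table would be $\sum_m\bc(\bt_m)$, where $\bc(\bt)=\br(\bt)\circ\bt$. We therefore study the error
$$\bm\Delta_n=\bm T_n-\sum_{m=1}^n\bc(\bt_m).$$
Its count coordinates are $\bm N_n-\sum_m\br(\bt_m)$. The response totals are included because, under a trend, it matters when the assignments were made. For binary responses they give the number of failures, which ethical targets are meant to control.

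\medskip
2.2. {\em Notation and assumptions.} The following assumptions are in force throughout.

\begin{assumption}\label{as1}
The law of $\xi_{m,k}$ is the member with mean $\theta_{m,k}$ of a known natural exponential family, which has an open natural parameter space and nonsingular covariance matrices $\bm\Gamma_k(\theta_k)$. The set $\Theta$ is compact and convex, has nonempty interior, and lies in the open set of possible means.
\end{assumption}

\begin{assumption}\label{as2}
The target $\br$ is infinitely differentiable near $\Theta$, its values are probability vectors with positive entries, and it is not constant on $\Theta$.
\end{assumption}

Thus $\xi_{m,k}$ is the sufficient statistic. For a normal outcome with unknown variance it consists of the outcome and its square. The letter $C$ denotes positive constants that depend only on the families, $\Theta$ and $\br$, and on the fixed choices made in Section 2.3.

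Write $\partial_k$ for the Jacobian with respect to $\theta_k$, and define
\begin{gather*}
\bm\Sigma(\bt)=\sum_{k=1}^K\frac{\partial_k\bc(\bt)\,\bm\Gamma_k(\theta_k)\,\partial_k\bc(\bt)'}{\rho_k(\bt)},\qquad
\bm\Sigma_\tau=\frac1n\sum_{m=1}^n\bm\Sigma(\bt_m),\\
\bm M_n=\sum_{m=1}^n\sum_{k=1}^K\frac{X_{m,k}}{\rho_k(\bt_m)}\,\partial_k\bc(\bt_m)(\xi_{m,k}-\theta_{m,k}).
\end{gather*}
The count block of $\bm\Sigma(\bt)$ is the bound of Hu, Rosenberger and Zhang (2006).

Let $d_W$ be the Wasserstein distance, that is, the largest difference between the expectations of a $1$-Lipschitz function under two laws. Put
$$\mathcal D_n(\tau)=d_W\big(n^{-1/2}\bm\Delta_n,\ N(\bm 0,\bm\Sigma_\tau)\big).$$
A sequence of designs is {\em efficient} along trends $\tau_n$ if $\mathcal D_n(\tau_n)\to0$. It {\em follows the target} along $\tau_n$ if
$$\frac1n\sum_{m=1}^ng(\bt_m)\{\bm X_m-\br(\bt_m)\}\to\bm0\quad\text{in probability}$$
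for every continuous real function $g$.

\begin{definition}
The target $\br$ is an {\em urn target} if $\br(\bt)'$ is proportional to $\bm a'(\bm I-\bm H(\bt))^{-1}$ on $\Theta$, where $\bm a$ is a constant vector, $\bm I-\bm H(\bt)$ is invertible, and the $k$-th row of $\bm H(\bt)$ is an affine function of $\theta_k$.
\end{definition}

These are the targets of the efficient IMU models of Zhang et al.\ (2011), except that we impose no sign conditions on $\bm a$ or $\bm H$.

Finally, for $\bm z=(x_k,s_k)_{k\le K}\in\R^{K+d}$ define the linear map
\begin{equation}\label{Lambda}
\Lambda_\bt\bm z=\bm x-(\bm1'\bm x)\br(\bt)-\sum_{k=1}^K\frac{\partial_k\br(\bt)(s_k-x_k\theta_k)}{\rho_k(\bt)} .
\end{equation}
Its values are vectors in $\R^K$ with sum zero. To first order near $\bt$, it measures how far the counts in a table exceed those prescribed by the table's own sample means.

\medskip
2.3. {\em The design.} The design has two parts. A short-memory forecast of $\bc(\bt_m)$ follows the trend with almost no bias or lag, but is noisy. An urn then cancels the noise. There is one tuning parameter, an integer $L$ with $L_0\le L\le n^{1/10}$, where the constant $L_0$ is chosen below. Put $\ell=\lceil n^{1/5}\rceil$, and fix $\eta>0$ such that $\rho_k\ge4\eta$ on $\Theta$ for all $k$.

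\smallskip
{\em Step 1: marks.} Each subject receives an independent label $J_m$, with $\pr(J_m=k)=\eta$ for $k=1,\ldots,K$ and $J_m=0$ otherwise. A subject with label $k\ge1$ will be given treatment $k$. The subject also receives a mark $\bm Y_m\in\R^d$. If $J_m=k\ge1$, then for each $i\le d_k$ the mark is the unit vector of coordinate $(k,i)$ with conditional probability $\{1+\tanh(\xi_{m,k,i}/R)\}/(2d_k)$. In all other cases $\bm Y_m=\bm0$. We also put $\bm Y_m=\bm0$ for $m\le0$.

The marks are observable and independent, whatever the rest of the design does. Their means $\bm\mu(\bt_m)$ lie in the simplex $\mathbb S$ spanned by $\bm 0$ and the unit vectors. The Jacobian of $\theta_k\mapsto\ep[R\tanh(\xi_{m,k}/R)]$ is $\Cov\{R\tanh(\xi_{m,k}/R),\xi_{m,k}\}\bm\Gamma_k^{-1}$, which tends to the identity locally uniformly as $R\to\infty$. We can thus fix $R$ so that $\bm\mu$ is a diffeomorphism on a convex neighborhood of $\Theta$.

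Let $\mathcal A$ be the affine hull of $\bc(\Theta)$. Fix a smooth map $f:\R^d\to\mathcal A$ with all count coordinates at least $3\eta$, and a Lipschitz map $\psi:\R^d\to\Theta$, such that
$$f(\bm\mu(\bt))=\bc(\bt),\qquad\psi(\bm\mu(\bt))=\bt\qquad(\bt\in\Theta).$$
To obtain $f$, project $\bc(\bm\mu^{-1}(\cdot))$ orthogonally on $\mathcal A$, and join it to a fixed point of $\bc(\Theta)$ by a smooth cutoff supported near $\bm\mu(\Theta)$. To obtain $\psi$, cut off $\bm\mu^{-1}$ and project on $\Theta$.

\smallskip
{\em Step 2: the forecast.} Norms of functions are supremum norms on $\mathbb S$. We use two classical facts. The error of best polynomial approximation to a smooth function decays faster than any power of the degree (Jackson's theorem; Timan, 1963). A polynomial $g$ of degree at most $\nu$ satisfies $\|\nabla g\|\le C\nu^2\|g\|$ (Markov's inequality; Wilhelmsen, 1974).

Let $P_j$ be a best $\mathcal A$-valued approximation to $f$ of degree at most $2^j\nu_0$, and put $f_0=P_0$, $f_j=P_j-P_{j-1}$ and $L_j=16^jL$. The Bernstein operator is $\mathcal B_lg(\bm x)=\ep g(\overline{\bm Y})$, where $\overline{\bm Y}$ is the average of $l$ independent marks with mean $\bm x$. It maps the polynomials of degree at most $\nu$ into themselves. On that space $\|\mathcal B_lg-g\|\le C\nu^4\|g\|/l$, by Taylor's formula and Markov's inequality. So if $L_0$ is large in terms of $\nu_0$, the Neumann series gives polynomials $g_j$ of degree at most $2^j\nu_0$ with
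\begin{equation}\label{gj}
\mathcal B_{L_j}g_j=f_j,\qquad\|g_j\|\le2\|f_j\|,\qquad\|g_j-f_j\|\le C\nu_0^4\|f_j\|/L .
\end{equation}

Write $\overline{\bm Y}_{m,l}=l^{-1}\sum_{i=1}^l\bm Y_{m-i}$. For a fixed integer $r\ge1$ let $t_j=r(L_j+1)$, and define
\begin{equation}\label{G}
\bm G_m=\sum_{j:\,t_j+L_j\le\ell}\bm G_m^{(j)},\qquad
\bm G_m^{(j)}=\Big(1+\frac1{2r}\Big)g_j(\overline{\bm Y}_{m,L_j})-\frac1{2r}\,g_j(\overline{\bm Y}_{m-t_j,L_j}).
\end{equation}
We take $n$ large enough for $j=0$ to be included. The inversion (\ref{gj}) removes the bias, and the extrapolation in (\ref{G}) removes the lag.

Since $\mathcal B_l$ is linear and fixes constants, $\bm G_m\in\mathcal A$. Moreover,
$$\|\bm G_m-f(\overline{\bm Y}_{m,L})\|\le\|f-f_0\|+4\sum_{j\ge1}\|f_j\|+\|g_0-f_0\|+2\|f_0\|/r .$$
Choose first $\nu_0$, and then $r$ and $L_0$, so that this is at most $\eta$. The count coordinates $\bm F_m$ of $\bm G_m$ then always form a probability vector with entries at least $2\eta$.

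\smallskip
{\em Step 3: the urn.} Let $\bm Z_0=\bm0\in\R^K$. When subject $m$ arrives, the urn holds $\ell$ balls with composition $\ell\bm F_m+\bm Z_{m-1}$. The surplus $\bm Z_{m-1}$ has sum zero, and it is ignored if it is too large. Thus the assignment probabilities are
\begin{equation}\label{pi}
\bm\pi_m=\bm F_m+\bm u_m,\qquad\bm u_m=\ell^{-1}\bm Z_{m-1}\,I\{\|\bm Z_{m-1}\|\le\eta\ell\},
\end{equation}
and $\pi_{m,k}\ge\eta$. They are realized by giving treatment $J_m$ if $J_m\ge1$, and otherwise giving treatment $k$ with probability $(\pi_{m,k}-\eta)/(1-K\eta)$.

Put $\widetilde\bt_m=\psi(\overline{\bm Y}_{m-\ell,\ell})$. If treatment $k$ was given, the surplus becomes
\begin{equation}\label{Z}
\bm Z_m=\Big(1-\frac1\ell\Big)\bm Z_{m-1}+\Lambda_{\widetilde\bt_m}\bm G_m
+\frac{F_{m,k}}{\pi_{m,k}}\Big\{-\bm e_k+\br(\widetilde\bt_m)+\frac{\partial_k\br(\widetilde\bt_m)(\xi_{m,k}-\widetilde\theta_{m,k})}{\rho_k(\widetilde\bt_m)}\Big\}.
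\end{equation}

We call this design the {\em tracking urn}. The expression in braces is the efficient IMU mechanism: the drawn ball is dropped, and balls are added by a rule linear in the response. The term $\Lambda_{\widetilde\bt_m}\bm G_m$ is an immigration that corrects for the curvature of the target; it vanishes for urn targets. The design is not literally an IMU model, because immigration occurs at every step, may be negative, and the surplus is discounted.

\medskip
2.4. {\em Main asymptotic results.} The first theorem shows that $\bm\Sigma_\tau$ is the right benchmark. For $\bm h\in\R^{K+d}$, let $\tau^{\bm h}$ be the trend with components
$$\theta_{m,k}+n^{-1/2}\rho_k(\bt_m)^{-1}\bm\Gamma_k(\theta_{m,k})\,\partial_k\bc(\bt_m)'\bm h .$$
For fixed $\bm h$, its quadratic variation is $(1+o(1))V(\tau)$.

\begin{theorem}\label{th:bound}
Let the trends $\tau_n$ stay in a compact subset of the interior of $\Theta$, with $\bm\Sigma_{\tau_n}\to\bm\Sigma$. For any designs that follow the target along $\tau_n$, and any symmetric convex loss $w\ge0$,
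$$\sup_{I}\ \liminf_{n\to\infty}\ \max_{\bm h\in I}\ \ep_{\tau_n^{\bm h}}\,w(n^{-1/2}\bm\Delta_n)\ge\ep\, w(N(\bm0,\bm\Sigma)),$$
where $I$ ranges over the finite subsets of $\R^{K+d}$.
\end{theorem}

The main result is an expansion that holds for every trend.

\begin{theorem}\label{th:main}
For the tracking urn there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $L_0\le L\le n^{1/10}$ and all trends,
\begin{gather}
\ep\|\bm\Delta_n-\bm M_n\|\le C\big\{L^2V+(n/L)^{1/2}+n^{2/5}\big\},\label{main1}\\
\frac1n\sum_{m=1}^n\ep\|\bm\pi_m-\br(\bt_m)\|^2\le C\big\{L^{-1}+L^2V/n\big\}.\label{main2}
\end{gather}
If $\br$ is an urn target, the term $(n/L)^{1/2}$ can be omitted. Along any sequence with $L^2V=o(n)$, the design follows the target and $d_W(n^{-1/2}\bm M_n,N(\bm0,\bm\Sigma_\tau))\to0$.
\end{theorem}

\begin{corollary}\label{cor}
Let $v_n=o(\sqrt n)$, and let $L\to\infty$ so slowly that $L^2v_n=o(\sqrt n)$. Then, uniformly over $V(\tau)\le v_n$, the tracking urn satisfies
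$$\mathcal D_n(\tau)\to0\qquad\text{and}\qquad\frac1n\sum_{m=1}^n\ep\|\bm\pi_m-\br(\bt_m)\|^2\to0 .$$
\end{corollary}
{\bf Proof.} Apply Theorem \ref{th:main} along an arbitrary sequence of such trends, and use
\begin{equation}\label{tri}
\mathcal D_n(\tau)\le n^{-1/2}\ep\|\bm\Delta_n-\bm M_n\|+d_W\big(n^{-1/2}\bm M_n,N(\bm0,\bm\Sigma_\tau)\big).\qquad\Box
\end{equation}

By the second assertion, the average entropy and predictability of the assignments are asymptotically those of independent draws from $\br(\bt_m)$. The combination of efficiency and randomness obtained by Zhang (2026) for constant parameters therefore survives under trends. The next theorem shows that the range in Corollary \ref{cor} cannot be enlarged. All infima are over all designs.

\begin{theorem}\label{th:rate}
For all large $n$ and all $0\le v\le n$,
\begin{equation}\label{rate}
C^{-1}(\sqrt n+v)\le\inf\ \sup_{V(\tau)\le v}\ep\|\bm\Delta_n\|\le C(\sqrt n+v).
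\end{equation}
The tracking urn with $L=L_0$ attains the upper bound for all $v$ simultaneously. Furthermore:
\begin{enumerate}
\item[(i)] Designs that are efficient uniformly over $V(\tau)\le v_n$ exist if and only if $v_n=o(\sqrt n)$.
\item[(ii)] Over the H\"older class $\|\bt_m-\bt_{m'}\|\le|(m-m')/n|^\beta$, $0<\beta\le1$, the minimax error has order $n^{1/2}+n^{1-2\beta}$. Uniformly efficient designs exist if and only if $\beta>1/4$.
\item[(iii)] If the responses are binary and $\br$ is not affine on $\Theta$, then (\ref{rate}) also holds with $\bm N_n-\sum_m\br(\bt_m)$ in place of $\bm\Delta_n$.
\end{enumerate}
\end{theorem}

At the critical scale $V\asymp\sqrt n$, the targets fall into exactly two classes. Put
$$\mathcal E_n(\delta)=\inf\ \sup_{V(\tau)\le\delta\sqrt n}\mathcal D_n(\tau).$$

\begin{theorem}\label{th:window}
Let $\alpha=1$ if $\br$ is an urn target, and $\alpha=1/5$ otherwise. Then for $0<\delta\le1$,
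$$C^{-1}\delta^{\alpha}\le\liminf_{n\to\infty}\mathcal E_n(\delta)\le\limsup_{n\to\infty}\mathcal E_n(\delta)\le C\delta^{\alpha}.$$
\end{theorem}

In Corollary \ref{cor} the choice of $L$ depends on the budget. The same dichotomy decides whether this can be avoided.

\begin{theorem}\label{th:char}
There is a sequence of designs that is efficient along every sequence of trends with $V=o(\sqrt n)$ if and only if $\br$ is an urn target. In that case the tracking urn with $L=L_0$ has this property.

If $\br$ is not an urn target, then for any designs that are efficient under each constant trend, there are trends with $V=o(\sqrt n)$ along which $\|\bm\Delta_n\|/\sqrt n\to\infty$ in probability.
\end{theorem}

We turn last to inference. Under a trend, the sample means of different treatments weight calendar time differently. To estimate the average parameter $\overline\bt=n^{-1}\sum_m\bt_m$ we therefore use augmented inverse probability weighting (see, e.g., Hadad et al., 2021):
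$$\widehat\theta_{n,k}=\frac1n\sum_{m=1}^n\Big\{\widetilde\theta_{m,k}+\frac{X_{m,k}}{\pi_{m,k}}(\xi_{m,k}-\widetilde\theta_{m,k})\Big\}.$$

\begin{theorem}\label{th:inf}
Under the tracking urn, $\widehat\bt_n$ is unbiased for $\overline\bt$ for every trend. If $L\to\infty$ and $V=O(\sqrt n)$, then $d_W\big(\sqrt n(\widehat\bt_n-\overline\bt),N(\bm0,\bm\Omega_\tau)\big)\to0$, where $\bm\Omega_\tau$ is block diagonal with blocks $n^{-1}\sum_m\bm\Gamma_k(\theta_{m,k})/\rho_k(\bt_m)$. Replacing $\bt_m$ by $\widetilde\bt_m$ gives a consistent estimate of $\bm\Omega_\tau$.
\end{theorem}

In particular, Wald tests for contrasts of $\overline\bt$ keep their nominal asymptotic level.

\section{Examples and Applications}

Most targets in use have the form $\rho_k\propto\varphi_k(\theta_k)$. When $\Theta$ is a product set, such a target is an urn target if and only if every $1/\varphi_k$ is affine. For sufficiency, take $\bm a=\bm1$ and $\bm I-\bm H=\mathrm{diag}(1/\varphi_k)$. For necessity, apply Lemma \ref{lem:geo}(b) to two points that differ only in component $k$. It shows that $1/\rho_k=1+\sum_{j\ne k}\varphi_j/\varphi_k$ is affine in $\theta_k$.

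\medskip\noindent{\it Example 1: The drop-the-loser target.} For binary responses with success probabilities $p_k=1-q_k$, the target $\rho_k\propto1/q_k$ is an urn target. One design is therefore efficient whenever $V=o(\sqrt n)$.

Short memory alone does not achieve this. Take $K=2$ and the play-the-winner rule of Zelen (1969), which has the same target. Put $s_m=q_{m,1}+q_{m,2}$, $y_m=q_{m,2}/s_m$ and $x_m=\ep X_{m,1}$, so that $x_{m+1}-x_m=s_m(y_m-x_m)$. Consider the trend
$$y_m=\tfrac12+\tfrac1{10}\sin\omega m,\qquad1/s_m=1+\tfrac1{10}\cos\omega m,\qquad\omega=n^{-1/3},$$
which has $V=O(n^{1/3})$. Since $|1-s_m|\le1/9$, we have $y_m-x_m=O(\omega+9^{-m})$. Summation by parts then gives
$$\sum_{m=1}^ny_m-\ep N_{n,1}=\sum_{m=1}^n\frac{x_{m+1}-x_m}{s_m}=\sum_{m=1}^n\frac{y_{m+1}-y_m}{s_m}+O(n\omega^2)\sim\frac{n^{2/3}}{200}.$$
A lag of about one subject has produced a bias far larger than $\sqrt n$. This is the reason for the extrapolation in (\ref{G}).

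\medskip\noindent{\it Example 2: The optimal target for binary responses.} The target $\rho_k\propto\sqrt{p_k}$ of Rosenberger et al.\ (2001) is not an urn target. Let $K=2$ and $p_{m,k}=p_k(m/n)$, where the functions $p_k(\cdot)$ are piecewise H\"older with an unknown exponent above $1/4$. With $L\sim\log n$, Corollary \ref{cor} gives
$$\frac1{\sqrt n}\Big(N_{n,1}-\sum_{m=1}^n\frac{\sqrt{p_{m,1}}}{\sqrt{p_{m,1}}+\sqrt{p_{m,2}}}\Big)\overset{\mathscr D}\to
N\Big(0,\int_0^1\frac{p_2q_1/\sqrt{p_1}+p_1q_2/\sqrt{p_2}}{4(\sqrt{p_1}+\sqrt{p_2})^3}\,dt\Big).$$
Without a trend, this variance is half that of the IMU model in Remark 3.1 of Zhang et al.\ (2011).

\medskip\noindent{\it Example 3: Neyman allocation for normal responses.} The target $\rho_k\propto\sigma_k$ is not an urn target either. For $K=2$, with means and variances drifting as in Example 2, the limiting variance is
$$\int_0^1\frac{\sigma_1(t)\sigma_2(t)}{2\{\sigma_1(t)+\sigma_2(t)\}^2}\,dt .$$

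\medskip
The choice $L\sim\log n$ covers every trend with $V=o(\sqrt n/\log^2n)$. This includes $n^{1/2-\epsilon}$ abrupt changes at unknown times. By conditioning, it also includes random trends independent of the trial, such as Lipschitz images of a fractional Brownian motion with Hurst index above $1/4$.

\begin{remark}\label{rem:history}\rm
The efficient biased coins are built to enforce $\bm N_n/n-\br(\check\bt_n)\to\bm0$, where $\check\bt_n$ is the vector of sample means. Unless $\br$ is an urn target, this aim conflicts with $\bm\Delta_n=o_P(n)$. By Lemma \ref{lem:geo} there are $\bt$ and $\bm h$ with $\Lambda_\bt\nabla^2\bc(\bt)[\bm h,\bm h]\ne\bm0$. Let the parameter be $\bt+\epsilon\bm h$ in the first half of the trial and $\bt-\epsilon\bm h$ in the second. If both properties held, then $\check\bt_n$ would tend to a point $\bt^*=\bt+O(\epsilon^2)$ with
$$\bc(\bt+\epsilon\bm h)+\bc(\bt-\epsilon\bm h)=2\bc(\bt^*).$$
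Under $\Lambda_\bt$, the left side has exact order $\epsilon^2$ and the right side is $O(\epsilon^4)$. This is impossible for small fixed $\epsilon$.
\end{remark}

\section{Conclusions}

Efficient response-adaptive randomization does not need stationary responses. It is possible under a budget of quadratic variation exactly when that budget is $o(\sqrt n)$, and it is compatible there with asymptotically maximal randomness and with valid inference. The linear adding rule of the IMU model plays two roles. Applied locally, it removes the noise of a short-memory forecast for any target. The targets for which one such rule works globally are exactly those for which efficiency and robustness to trends do not compete.

The results are asymptotic. The constants in the construction have not been optimized and may be large, so we make no claim about trials of moderate size. We have also assumed immediate responses, a smooth positive target, and a trend that does not react to the assignments.

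\section*{Appendix. Proofs}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{A}

We first prove Theorem \ref{th:main} from three lemmas, then prove the lemmas, and then turn to the remaining theorems.

Put $V_+=1+V$. A nonrandom sequence $A_1,\ldots,A_n$ of vectors or matrices, extended by zero to all integers, is called {\em slow} if $\|A_m\|\le C$ and $\sum_{m\in\mathbb Z}\|A_m-A_{m-1}\|^2\le CV_+$. Lipschitz functions of $\bt_m$ are slow; an example is $\bm\mu_m=\ep\bm Y_m$. Sums, products and moving averages of slow sequences are slow. By the Cauchy--Schwarz inequality, a slow sequence satisfies
\begin{equation}\label{shift}
\sum_m\|A_{m+i}-A_m\|^2\le Ci^2V_+ .
\end{equation}

The product rule gives $\nabla\bc(\bt)\bm h=(\nabla\br(\bt)\bm h)\circ\bt+(0,\rho_k(\bt)h_k)_{k\le K}$. Substituting $h_k=(s_k-x_k\theta_k)/\rho_k(\bt)$, we obtain for every $\bm z=(x_k,s_k)_{k\le K}$
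\begin{equation}\label{ident}
\bm z=(\bm1'\bm x)\bc(\bt)+\sum_k\frac{\partial_k\bc(\bt)(s_k-x_k\theta_k)}{\rho_k(\bt)}+(\Lambda_\bt\bm z)\circ\bt .
\end{equation}
Also $\Lambda_\bt(\bm x\circ\bt)=\bm x$ when $\bm1'\bm x=0$. Hence $\Lambda_\bt$ has rank $K-1$, its kernel has dimension $d+1$, and by (\ref{ident})
\begin{equation}\label{ker}
\bc(\bt)\text{ and the columns of }\nabla\bc(\bt)\text{ form a basis of }\ker\Lambda_\bt .
\end{equation}

\begin{lemma}\label{lem:geo}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\br$ is an urn target.
\item[(b)] $\Lambda_{\bt^0}\bc(\bt)=\bm0$ for all $\bt^0,\bt\in\Theta$.
\item[(c)] $\Lambda_\bt\nabla^2\bc(\bt)[\bm h,\bm h]=\bm0$ for all interior points $\bt$ and all $\bm h\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:G}
Let $\bm b_m=\ep\bm G_m-\bc(\bt_m)$ and $\mathcal Y_m=\sigma(\bm Y_i;\,i\le m)$.
\begin{enumerate}
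\item[(a)] $\sum_m\|\bm b_m\|^2\le CL^2V_+$, and $\|\sum_mA_m\bm b_m\|\le CL^2V_+$ for every slow sequence $A_m$.
\item[(b)] $\ep\|\bm G_m-\ep\bm G_m\|^2\le C/L$. If the $A_m$ are bounded $\mathcal Y_{m-\ell-1}$-measurable matrices and $2\le p\le10$, then
$$\ep\Big\|\sum_mA_m(\bm G_m-\ep\bm G_m)\Big\|^p\le C\,\ep\Big(\sum_m\|A_m\|^2\Big)^{p/2}.$$
\item[(c)] If $A_m$ is slow and $A_m\nabla\bc(\bt_m)=0$ for all $m$, then
$$\ep\Big\|\sum_mA_m(\bm G_m-\ep\bm G_m)\Big\|^2\le C(n/L+L^2V_+).$$
\item[(d)] $\sum_m\ep\|\widetilde\bt_m-\bt_m\|^2\le C(n/\ell+\ell^2V_+)$. With $\widetilde\Lambda_m=\Lambda_{\widetilde\bt_m}$, the sequence $\ep\widetilde\Lambda_m$ is slow, and $\ep\|\widetilde\Lambda_m-\ep\widetilde\Lambda_m\|^2\le C/\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clt}
If the designs follow the target along $\tau_n$, then $d_W(n^{-1/2}\bm M_n,N(\bm0,\bm\Sigma_{\tau_n}))\to0$.
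\end{lemma}

\noindent{\bf Proof of Theorem \ref{th:main}.} Write $\Lambda_m=\Lambda_{\bt_m}$, and define linear maps
$$W_m\bm x=\bm x\circ\bt_m,\qquad\Pi_m(x_k,s_k)_{k\le K}=(0,s_k-x_k\theta_{m,k})_{k\le K}.$$
All three sequences are slow. By (\ref{ident}),
\begin{equation}\label{rem}
\bm\Delta_n-\bm M_n=\sum_mW_m\Lambda_m(\bm X_m\circ\bm\xi_m).
\end{equation}

Let $\widehat X_{m,k}=X_{m,k}F_{m,k}/\pi_{m,k}$ and $\bm D_m=\bm G_m-\widehat{\bm X}_m\circ\bm\xi_m$. The update (\ref{Z}) reads $\bm Z_m=(1-1/\ell)\bm Z_{m-1}+\widetilde\Lambda_m\bm D_m$. Therefore
\begin{equation}\label{z}
\bm z_m:=\ell^{-1}\bm Z_{m-1}=\sum_{i=1}^{m-1}\alpha_i\widetilde\Lambda_{m-i}\bm D_{m-i},\qquad\alpha_i=\ell^{-1}(1-1/\ell)^{i-1}.
\end{equation}
We have $\ep[\bm D_m|\mathcal F_{m-1}]=\bm G_m-\bm F_m\circ\bt_m=\Pi_m\bm G_m$ and $\Pi_m\bc(\bt_m)=\bm0$. Hence
\begin{equation}\label{D}
\bm D_m=\bm\zeta_m+\Pi_m(\bm G_m-\ep\bm G_m)+\Pi_m\bm b_m,
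\end{equation}
where the $\bm\zeta_m$ are martingale differences with bounded conditional moments of every order.

Next, $X_{m,k}-\widehat X_{m,k}=X_{m,k}u_{m,k}/\pi_{m,k}$ and $\Lambda_m(\bm u_m\circ\bt_m)=\bm u_m$. So
$$\Lambda_m(\bm X_m\circ\bm\xi_m)=\Lambda_m\bm G_m-\Lambda_m\bm D_m+\bm u_m+\bm\zeta_m^*,$$
where the $\bm\zeta_m^*$ are martingale differences with $\ep\|\bm\zeta_m^*\|^2\le C\ep\|\bm u_m\|^2$. Put
$$\overline W_m=\sum_{i\ge1}\alpha_iW_{m+i},\qquad U_m=\overline W_m\widetilde\Lambda_m-W_m\Lambda_m ,$$
recalling that $W_m=0$ for $m>n$. By (\ref{z}), $\sum_mW_m\bm z_m=\sum_m\overline W_m\widetilde\Lambda_m\bm D_m$. Thus (\ref{rem}) becomes
\begin{align*}
\bm\Delta_n-\bm M_n&=\sum_mW_m\Lambda_m\bm G_m+\sum_mU_m\bm D_m+\sum_mW_m\bm\zeta_m^*+\sum_mW_m(\bm u_m-\bm z_m)\\
&=:\bm R_1+\bm R_2+\bm R_3+\bm R_4 .
\end{align*}

{\em The term $\bm R_1$.} By (\ref{ker}), $\ep\bm R_1=\sum_mW_m\Lambda_m\bm b_m$ and $W_m\Lambda_m\nabla\bc(\bt_m)=0$. Lemma \ref{lem:G}(a) and (c) give
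$$\ep\|\bm R_1\|\le C\{L^2V_++(n/L)^{1/2}\}.$$
For an urn target, $\bm G_m\in\mathcal A\subset\ker\Lambda_m$ by Lemma \ref{lem:geo}, so $\bm R_1=\bm0$.

{\em The term $\bm R_2$.} By (\ref{shift}), $\sum_m\|\overline W_m-W_m\|^2\le CV_+\sum_i\alpha_ii^2\le C\ell^2V_+$. With Lemma \ref{lem:G}(d), this yields
$$\sum_m\ep\|U_m\|^2\le C(n/\ell+\ell^2V_+).$$
The matrix $U_m$ is $\mathcal Y_{m-\ell-1}$-measurable. By orthogonality and Lemma \ref{lem:G}(b), the first two terms of (\ref{D}) therefore contribute to $\bm R_2$ a vector with second moment at most $C(n/\ell+\ell^2V_+)$.

For the third term, $(\ep U_m)\Pi_m$ is slow, so $\|\sum_m(\ep U_m)\Pi_m\bm b_m\|\le CL^2V_+$. Further, $\ep\|U_m-\ep U_m\|^2\le C/\ell$, and $U_m$ and $U_{m'}$ are independent when $|m-m'|\ge\ell$. Hence
$$\ep\Big\|\sum_m(U_m-\ep U_m)\Pi_m\bm b_m\Big\|^2\le\frac C\ell\sum_{|m-m'|<\ell}\|\bm b_m\|\,\|\bm b_{m'}\|\le CL^2V_+ .$$
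Altogether, $\ep\|\bm R_2\|\le C\{(n/\ell)^{1/2}+\ell V_+^{1/2}+L^2V_+\}$.

{\em The terms $\bm R_3$ and $\bm R_4$.} Insert (\ref{D}) into (\ref{z}), and let $\bm z_m^0$ be the contribution of its first two terms. Since $\sum_i\alpha_i^2\le1/\ell$, Burkholder's inequality and Lemma \ref{lem:G}(b) give $\ep\|\bm z_m^0\|^{10}\le C\ell^{-5}$. The third term contributes a vector of norm at most $\overline b_m=C\sum_{i<m}\alpha_i\|\bm b_{m-i}\|$, and $\sum_m\overline b_m^{\,2}\le CL^2V_+$. Consequently
\begin{equation}\label{u}
\sum_m\ep\|\bm u_m\|^2\le\sum_m\ep\|\bm z_m\|^2\le C(n/\ell+L^2V_+),
\end{equation}
and $\ep\|\bm R_3\|^2$ has the same bound. For $x,y\ge0$ we have $(x+y)I\{x+y>\eta\}\le C(x^{10}+y^2)$. Therefore
$$\ep\|\bm R_4\|\le C\sum_m\ep\big[\|\bm z_m\|I\{\|\bm z_m\|>\eta\}\big]\le C(n\ell^{-5}+L^2V_+).$$

Now add the four bounds, and use $\ell V_+^{1/2}\le\ell^2+V_+$, $\ell\asymp n^{1/5}$ and $L^2\le n^{1/5}$. This proves (\ref{main1}) and its improvement for urn targets.

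Finally, write $\bm\pi_m-\br(\bt_m)=\bm u_m+(\bm F_m-\ep\bm F_m)+(\ep\bm F_m-\br(\bt_m))$. Then (\ref{main2}) follows from (\ref{u}) and Lemma \ref{lem:G}(a) and (b). The $\bm X_m-\bm\pi_m$ are bounded martingale differences, so the same decomposition gives, for $|g|\le1$,
$$\ep\Big\|\sum_mg(\bt_m)\{\bm X_m-\br(\bt_m)\}\Big\|\le C\sqrt n\,\{1+(n/\ell+L^2V_+)^{1/2}\}.$$
This is $o(n)$ when $L^2V=o(n)$. Lemma \ref{lem:clt} completes the proof. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:geo}.} Assume (a). Since row $k$ of $\bm H$ is affine in $\theta_k$, there is a linear map $\mathcal L:\R^{K+d}\to\R^K$ with $\mathcal L(\bm x\circ\bt)=(\bm I-\bm H(\bt))'\bm x$ for all $\bm x$ and $\bt$. It is onto, so $E=\mathcal L^{-1}(\R\bm a)$ has dimension $d+1$. The space $E$ contains $\bc(\Theta)$, and hence the columns of $\nabla\bc(\bt)$ for $\bt\in\Theta$. By (\ref{ker}), $E=\ker\Lambda_\bt$ for every $\bt\in\Theta$. This gives (b).

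Assume (b). Differentiation gives (c) and, with (\ref{ker}), shows that all the kernels $\ker\Lambda_\bt$ coincide. Fix $\bt^0$, put $\bm a=\br(\bt^0)$, and let row $k$ of $\bm H(\bt)$ be the transpose of $\partial_k\br(\bt^0)(\theta_k-\theta_k^0)/a_k$. Then $\bm H(\bt)\bm1=\bm0$ and
$$\Lambda_{\bt^0}(\bm x\circ\bt)=(\bm I-\bm H(\bt))'\bm x-(\bm1'\bm x)\bm a .$$
Taking $\bm x=\br(\bt)$ gives $\br(\bt)'(\bm I-\bm H(\bt))=\bm a'$. If $(\bm I-\bm H(\bt))'\bm x=\bm0$, then $\bm1'\bm x=0$, so $\bm x\circ\bt\in\ker\Lambda_{\bt^0}=\ker\Lambda_\bt$ and $\bm x=\Lambda_\bt(\bm x\circ\bt)=\bm0$. Thus $\bm I-\bm H(\bt)$ is invertible, and (a) holds.

Assume (c). Along a segment $\bt(t)$ in the interior of $\Theta$, let $\bm Q(t)$ be the matrix $(\bc,\nabla\bc)(\bt(t))$. By polarization and (\ref{ker}), the columns of $d\bm Q/dt$ lie in the column space of $\bm Q$, which has full column rank. So $d\bm Q/dt=\bm Q\bm A(t)$ with $\bm A$ continuous. Then $\Lambda_{\bt(0)}\bm Q(t)$ solves a linear differential equation with initial value zero, and vanishes identically. Continuity gives (b). $\Box$

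\medskip\noindent{\bf Proof of Lemma \ref{lem:G}.} Put $\epsilon_j=2^{-40j}$. Jackson's theorem, Markov's inequality and (\ref{gj}) give
\begin{equation}\label{eps}
\|f_j\|_{C^2}+\|g_j\|_{C^2}+L\|g_j-f_j\|_{C^1}\le C\epsilon_j .
\end{equation}
An index omitted from (\ref{G}) has $16^j\ge n^{1/10}/(3r)$, and so $\epsilon_j\le C/n$. The sum of the retained $f_j$ is thus within $C/n$ of $f$ in $C^1(\mathbb S)$. Sums over $j$ below run over the retained indices. Note that $\sum_j\epsilon_jL_j\le CL$ and $\sum_j\epsilon_jL_j^2\le CL^2$.

Define weights $w_{j,i}=(1+\frac1{2r})/L_j$ for $1\le i\le L_j$, $w_{j,i}=-1/(2rL_j)$ for $t_j<i\le t_j+L_j$, and $w_{j,i}=0$ otherwise. They vanish for $i>3rL_j$ and satisfy
\begin{equation}\label{w}
\sum_iw_{j,i}=1,\qquad\sum_ii\,w_{j,i}=\frac{L_j+1}2-\frac{t_j}{2r}=0,\qquad\sum_i|w_{j,i}|\le2 .
\end{equation}

For independent marks with means $\bm x_1,\ldots,\bm x_l\in\mathbb S$ and average $\overline{\bm Y}$, put $\Phi_g(\bm x_1,\ldots,\bm x_l)=\ep g(\overline{\bm Y})$. This function is symmetric, and affine in each argument. Its first derivatives, and its mixed second derivatives in two different arguments, are expectations of first and second differences of $g$ with step $1/l$. They are bounded by $C\,\mathrm{Lip}(g)/l$ and $C\|g\|_{C^2}/l^2$, respectively.

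\smallskip
(a) For $g=g_j$ and $l=L_j$ we have $\Phi_g(\bm x,\ldots,\bm x)=f_j(\bm x)$. By symmetry, the derivative in each argument at this point is $\nabla f_j(\bm x)/L_j$. Taylor's formula at $(\bm\mu_m,\ldots,\bm\mu_m)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{taylor}
\ep\bm G_m^{(j)}=f_j(\bm\mu_m)+\nabla f_j(\bm\mu_m)\sum_iw_{j,i}(\bm\mu_{m-i}-\bm\mu_m)+O(\epsilon_j\omega_{j,m}),
\end{equation}
where $\omega_{j,m}=\sum_i|w_{j,i}|\,\|\bm\mu_{m-i}-\bm\mu_m\|^2\le C$. In particular, $\|\bm b_m\|\le C/n+C\sum_j\epsilon_j\omega_{j,m}^{1/2}$. By (\ref{shift}), $\sum_m\omega_{j,m}\le CL_j^2V_+$. Minkowski's inequality now gives the first claim.

For the second claim, only the linear term of (\ref{taylor}) needs further attention. By (\ref{w}),
$$\sum_iw_{j,i}x^i-1=(1-x)^2\sum_{i=0}^{3rL_j}\gamma_ix^i,$$
and expanding $(1-x)^{-2}$ shows that $|\gamma_i|\le3(i+1)$. So the linear term equals $\nabla f_j(\bm\mu_m)(\bm y_m-\bm y_{m-1})$, where
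$$\bm y_m=\sum_i\gamma_i(\bm\mu_{m-i}-\bm\mu_{m-i-1}),\qquad\Big(\sum_m\|\bm y_m\|^2\Big)^{1/2}\le CL_j^2V_+^{1/2}.$$
The sequence $A_m\nabla f_j(\bm\mu_m)/\epsilon_j$ is slow, uniformly in $j$. Summation by parts and the Cauchy--Schwarz inequality give
$$\Big\|\sum_mA_m\nabla f_j(\bm\mu_m)(\bm y_m-\bm y_{m-1})\Big\|\le C\epsilon_jL_j^2V_+ .$$
Summing over $j$ proves (a).

\smallskip
(b) The vector $\bm G_m$ is a function of $\bm Y_{m-\ell},\ldots,\bm Y_{m-1}$. Changing $\bm Y_{m-i}$ changes it by at most $\beta_i=C\sum_j\epsilon_j|w_{j,i}|$, where $\sum_i\beta_i\le C$ and $\beta_i\le C/L$. By independence of the marks,
$$\bm G_m-\ep\bm G_m=\sum_{i=1}^\ell\bm G_{m,i},\qquad\bm G_{m,i}=\ep[\bm G_m|\mathcal Y_{m-i}]-\ep[\bm G_m|\mathcal Y_{m-i-1}],\qquad\|\bm G_{m,i}\|\le\beta_i .$$
Orthogonality gives the first claim. For fixed $i\le\ell$, the $A_m\bm G_{m,i}$ are martingale differences in $m$. By Burkholder's inequality, the $L^p$ norm of their sum is at most $C\beta_i$ times that of $(\sum_m\|A_m\|^2)^{1/2}$. Now sum over $i$.

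\smallskip
(c) We use the Efron--Stein inequality (Steele, 1986): the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling one variable. Replace $\bm Y_s$, $1\le s\le n$, by an independent copy $\bm Y_s^*$. Then $\sum_mA_m\bm G_m$ changes by $\Xi_s(\bm Y_s^*-\bm Y_s)$, where
$$\Xi_s=\sum_j\sum_iw_{j,i}A_{s+i}\int_0^1\nabla g_j\Big(\overline{\bm Y}^{(j,i)}+t\,\frac{\bm Y_s^*-\bm Y_s}{L_j}\Big)dt .$$
Here $\overline{\bm Y}^{(j,i)}$ is the window average in $\bm G_{s+i}^{(j)}$ that contains $\bm Y_s$, and the terms with $s+i>n$ are zero. We compare $\Xi_s$ with
$$\sum_j\sum_iw_{j,i}A_s\nabla f_j(\bm\mu_s)=A_s\nabla f(\bm\mu_s)+O(1/n)=O(1/n).$$
The last equality holds because $\nabla f(\bm\mu_s)=\nabla\bc(\bt_s)\{\nabla\bm\mu(\bt_s)\}^{-1}$. A window average has variance at most $C/L$. So (\ref{eps}) gives
$$(\ep\|\Xi_s\|^2)^{1/2}\le\frac Cn+C\sum_j\epsilon_j\Big\{\sum_i|w_{j,i}|\,\|A_{s+i}-A_s\|+L^{-1/2}+\frac1{L_j}\sum_{|i|<L_j}\|\bm\mu_{s+i}-\bm\mu_s\|\Big\}.$$
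By Minkowski's inequality and (\ref{shift}), $(\sum_s\ep\|\Xi_s\|^2)^{1/2}\le C\{(n/L)^{1/2}+LV_+^{1/2}\}$. This proves (c).

\smallskip
(d) The average $\overline{\bm Y}_{m-\ell,\ell}$ has variance at most $C/\ell$, and $\sum_m\|\ep\overline{\bm Y}_{m-\ell,\ell}-\bm\mu_m\|^2\le C\ell^2V_+$ by (\ref{shift}). The maps $\psi$ and $g(\bm x)=\Lambda_{\psi(\bm x)}$ are Lipschitz, which gives the two moment bounds. The bound on the first derivatives of $\Phi_g$ gives, for $2\le m\le n$,
$$\|\ep\widetilde\Lambda_m-\ep\widetilde\Lambda_{m-1}\|\le\frac C\ell\sum_{i=\ell+1}^{2\ell}\|\bm\mu_{m-i}-\bm\mu_{m-i-1}\| .$$
Hence $\ep\widetilde\Lambda_m$ is slow. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem:clt}.} Passing to subsequences, we may assume that $\bm\Sigma_{\tau_n}\to\bm\Sigma$. Given $\mathcal F_{m-1}$ and $\bm X_m$, the $m$-th term of $\bm M_n$ has mean zero and bounded fourth moment. The average of the conditional covariances is
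\begin{equation}\label{cv}
\frac1n\sum_m\sum_kX_{m,k}\,\big(\rho_k^{-2}\,\partial_k\bc\,\bm\Gamma_k\,\partial_k\bc'\big)(\bt_m),
\end{equation}
which tends to $\bm\Sigma$ in probability because the designs follow the target. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives weak convergence. The second moments of $n^{-1/2}\bm M_n$ are bounded, so the convergence also holds in $d_W$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:bound}.} Passing from $\tau_n$ to $\tau_n^{\bm h}$ shifts the natural parameter of $\xi_{m,k}$ by $n^{-1/2}\rho_k(\bt_m)^{-1}\partial_k\bc(\bt_m)'\bm h+O(1/n)$. The assignment probabilities cancel from the likelihood ratio of the observed data. Expand the cumulant functions and use the convergence of (\ref{cv}). Under $\tau_n$, the log-likelihood ratio is
$$n^{-1/2}\bm h'\bm M_n-\tfrac12\bm h'\bm\Sigma\bm h+o_P(1).$$
By Lemma \ref{lem:clt}, the experiments indexed by $\bm h$ in the range of $\bm\Sigma$ are locally asymptotically normal, with inner product $\bm h_1'\bm\Sigma\bm h_2$.

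The quantity $n^{-1/2}\sum_m\bc(\bt_m)$ shifts by $\bm\Sigma\bm h+o(1)$, so its efficient covariance is $\bm\Sigma$. The statistic $n^{-1/2}\bm T_n$ is an estimator of it, with error $n^{-1/2}\bm\Delta_n$. The assertion is now the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). $\Box$

\medskip
The remaining lower bounds rest on two families of trends. In the first the changes cannot be foreseen, and in the second they cannot be reliably detected even afterwards.

\begin{lemma}\label{lem:bias}
For $0<v\le n$ and any design, there is a trend of diameter at most $(v/n)^{1/2}$, and hence with $V\le v$, for which $\|\ep\bm\Delta_n\|\ge v/C$. For binary responses and nonaffine $\br$, the same holds for the count coordinates of $\bm\Delta_n$.
\end{lemma}
{\bf Proof.} As $\br$ is not constant, there are an interior point $\bt$, an index $k$ and a unit vector $\bm h$ with $\nabla\rho_k(\bt)\bm h\ne0$ and $h_k\ne0$. Let $\bt_m=\bt+\sigma_m\epsilon\bm h$, where the $\sigma_m$ are independent fair signs and $\epsilon$ is a small constant multiple of $(v/n)^{1/2}$.

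After averaging over the signs, $\bm\xi_m$ has mean $\bt$ and is independent of $\bm X_m$. So $S_{n,k}-N_{n,k}\theta_k$ has mean zero. The same linear function of $\sum_m\bc(\bt_m)$ has mean
$$\tfrac12n\epsilon\{\rho_k(\bt+\epsilon\bm h)-\rho_k(\bt-\epsilon\bm h)\}h_k ,$$
whose norm is at least $n\epsilon^2/C$. Some choice of signs therefore gives the first claim.

For the second claim, choose instead $\bt$ and $\bm h$ with $\nabla^2\br(\bt)[\bm h,\bm h]\ne\bm0$. Only one binary response is seen per subject. So after averaging over the signs, $\bm N_n$ has the same law as under the constant trend $\bt$. The mean of $\sum_m\br(\bt_m)$, however, differs from $n\br(\bt)$ by at least $n\epsilon^2/C$. Either the constant trend or some choice of signs has the required bias. $\Box$

\medskip
Let $P_\bt$ be the law of all potential responses and external randomization under the constant trend $\bt$. We shall use the following two-point inequality. If $\ep_P(dQ/dP)^2\le2$, then the total variation distance between $P$ and $Q$ is at most $1/2$, and so for any statistic $\bm U$,
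\begin{equation}\label{two}
\ep_P\|\bm U-\bm x\|+\ep_Q\|\bm U-\bm y\|\ge\|\bm x-\bm y\|/2 .
\end{equation}

For an interior point $\bt$ and a unit vector $\bm h$, let $\varrho_x$ be the likelihood ratio of $\bt+x\bm h$ to $\bt$ for one vector $\bm\xi_m$. By Assumption \ref{as1}, $\chi(x,y)=\log\ep_\bt[\varrho_x\varrho_y]$ is smooth near the origin. It vanishes on both axes, so
\begin{equation}\label{chi}
\chi(x,y)=xy\,\chi_0(x,y)\quad\text{with $\chi_0$ smooth.}
\end{equation}

\begin{lemma}\label{lem:hidden}
Suppose that $\br$ is not an urn target. There are an interior point $\bt$, a vector $\bm\kappa\ne\bm0$ and a constant $C_0$ with the following property. For each fixed $\lambda>0$ and integer $B\ge2$, and all large $n$, there is a finite family of trends on which, uniformly,
$$V\le10\lambda B^{-2}\sqrt n,\qquad\max_m\|\bt_m-\bt\|\to0,\qquad n^{-1/2}\Lambda_\bt\sum_m\bc(\bt_m)\to\lambda\bm\kappa .$$
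The uniform mixture $Q$ of the corresponding laws satisfies $\ep_{P_\bt}(dQ/dP_\bt)^2\le\exp(C_0\lambda^2B)$.
\end{lemma}
{\bf Proof.} By Lemma \ref{lem:geo}, there are an interior point $\bt$ and a unit vector $\bm h$ with $\bm\kappa=\frac14\Lambda_\bt\nabla^2\bc(\bt)[\bm h,\bm h]\ne\bm0$. Put $\epsilon^2=\lambda/\sqrt n$ and $x_i=\epsilon\sin(\pi i/B)$ for $i=1,\ldots,B$. Divide the subjects into $\lfloor n/B\rfloor$ blocks of length $B$, and give each block a sign $\sigma$. The $i$-th subject of a block has parameter $\bt+\sigma x_i\bm h$, and any remaining subjects have parameter $\bt$.

Successive parameters differ by at most $\pi\epsilon/B$, which gives the bound on $V$. By (\ref{ker}), $\Lambda_\bt\bc(\bt+x\bm h)=2x^2\bm\kappa+O(|x|^3)$. Since $\sum_ix_i^2=B\epsilon^2/2$, the stated limit follows.

The mixture is a product over the blocks. For one block, the second moment of the likelihood ratio is $\ep e^\Upsilon$, where $\Upsilon=\sum_i\chi(\sigma x_i,\sigma^*x_i)$ and $\sigma,\sigma^*$ are independent fair signs. By (\ref{chi}), $|\Upsilon|\le CB\epsilon^2$, and
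$$\ep\chi(\sigma x,\sigma^*x)=\tfrac14x^2\{\chi_0(x,x)-\chi_0(x,-x)-\chi_0(-x,x)+\chi_0(-x,-x)\}=O(x^4).$$
For large $n$ we have $|\Upsilon|\le1$, so $\ep e^\Upsilon\le1+\ep\Upsilon+\ep\Upsilon^2\le1+C_0B^2\epsilon^4$. The product over the blocks is at most $\exp(C_0nB\epsilon^4)=\exp(C_0\lambda^2B)$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:rate}.} The upper bound follows from (\ref{main1}) with $L=L_0$, since $\ep\|\bm M_n\|\le C\sqrt n$.

Lemma \ref{lem:bias} gives the lower bound $v/C$. For the bound $\sqrt n/C$, take the constant trends $\bt$ and $\bt+x\bm h$, where $\nabla\br(\bt)\bm h\ne\bm0$ and $x$ is a small multiple of $n^{-1/2}$. The second moment of the likelihood ratio is $\exp\{n\chi(x,x)\}\le2$, so (\ref{two}) applies with $\bm U=\bm N_n$. This proves (\ref{rate}) and (iii).

Sufficiency in (i) is Corollary \ref{cor}. Necessity follows from Lemma \ref{lem:bias}, because $\mathcal D_n(\tau)\ge n^{-1/2}\|\ep\bm\Delta_n\|$. For (ii), the H\"older class is contained in $\{V\le n^{1-2\beta}\}$, and it contains every trend of diameter at most $n^{-\beta}$. The same arguments therefore apply with $v=n^{1-2\beta}$. $\Box$

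\medskip\noindent{\bf Proof of Theorem \ref{th:window}.} For fixed $L$, Theorem \ref{th:main} and (\ref{tri}) give
$$\limsup_n\mathcal E_n(\delta)\le C(L^2\delta+L^{-1/2}),$$
and the second term is absent for an urn target. Take $L=L_0$ for an urn target, and $L=\max(L_0,\lceil\delta^{-2/5}\rceil)$ otherwise. This proves the upper bounds. Lemma \ref{lem:bias} gives $\mathcal E_n(\delta)\ge\delta/C$ for every target.

Now let $\br$ not be an urn target. Apply Lemma \ref{lem:hidden} with $B=\lceil2\delta^{-2/5}\rceil$ and $\lambda=\lambda_0B^{-1/2}$, where $0<\lambda_0\le1/10$ and $\exp(C_0\lambda_0^2)\le2$. The trends of the family have $V\le B^{-5/2}\sqrt n\le\delta\sqrt n$.

Fix any design, let $\mathcal D^*$ be the supremum of $\mathcal D_n(\tau)$ over $V\le\delta\sqrt n$, and put $\bm U=n^{-1/2}\Lambda_\bt\bm T_n$. By (\ref{ker}), $\Lambda_\bt\bc(\bt)=\bm0$ and $\Lambda_\bt\bm\Sigma(\bt)=0$. Hence $\Lambda_\bt\bm\Sigma_\tau\Lambda_\bt'\to0$ uniformly on the family. Using the Lipschitz function $\|\Lambda_\bt\cdot\|$ in the definition of $d_W$, we get
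$$\ep_{P_\bt}\|\bm U\|\le C\mathcal D^*,\qquad\ep_Q\|\bm U-\lambda\bm\kappa\|\le C\mathcal D^*+o(1),$$
where the $o(1)$ does not depend on the design. By (\ref{two}), $2C\mathcal D^*\ge\lambda\|\bm\kappa\|/2-o(1)$. Since $\lambda\ge\lambda_0\delta^{1/5}/\sqrt3$, the proof is complete. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:char}.} For an urn target, use Theorem \ref{th:main} with $L=L_0$, together with (\ref{tri}).

Otherwise, take $\bt$ from Lemma \ref{lem:hidden}, and again put $\bm U=n^{-1/2}\Lambda_\bt\bm T_n$. Efficiency under the constant trend $\bt$ implies that $\bm U\to\bm0$ in $P_\bt$-probability. Fix an integer $i\ge2$, and take $\lambda=B=i$ in the lemma. The second moment of $dQ/dP_\bt$ is bounded in $n$, so $\bm U\to\bm0$ in $Q$-probability as well, by the Cauchy--Schwarz inequality. Hence for all large $n$ the family contains a trend with
$$V\le10\sqrt n/i\qquad\text{and}\qquad\pr\big(n^{-1/2}\|\Lambda_\bt\bm\Delta_n\|\ge i\|\bm\kappa\|/2\big)\ge1-1/i .$$
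Letting $i$ tend to infinity sufficiently slowly with $n$ gives the required trends. The designs are not efficient along them, which also proves necessity in the first assertion. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th:inf}.} The $m$-th summand of $\widehat\theta_{n,k}$ has conditional mean $\theta_{m,k}$ given $\mathcal F_{m-1}$, so the estimator is unbiased. Subtract $\theta_{m,k}+X_{m,k}(\xi_{m,k}-\theta_{m,k})/\rho_k(\bt_m)$ from this summand. As $\pi_{m,k}\ge\eta$, what remains is a martingale difference with second moment at most
$$C\,\ep\big\{\|\widetilde\bt_m-\bt_m\|^2+\|\bm\pi_m-\br(\bt_m)\|^2\big\}.$$
The average of these bounds tends to zero, by Lemma \ref{lem:G}(d) and (\ref{main2}). Thus $\sqrt n(\widehat\theta_{n,k}-\overline\theta_k)$ differs from
$$n^{-1/2}\sum_mX_{m,k}(\xi_{m,k}-\theta_{m,k})/\rho_k(\bt_m)$$
by $o(1)$ in $L^2$. The design follows the target, so the argument of Lemma \ref{lem:clt} applies jointly to these martingales, with covariance $\bm\Omega_\tau$. The last assertion follows from Lemma \ref{lem:G}(d), because $\bm\Gamma_k/\rho_k$ is Lipschitz on $\Theta$. $\Box$

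\bigskip
\begin{center}REFERENCES\end{center}
\footnotesize
\begin{enumerate}
\item[{[1]}] {\sc Alkhnefr, N., Hu, F.} and {\sc Zhai, G.} (2025). Efficient randomized adaptive designs for multi-arm clinical trials. {\em Stat. Methods Med. Res.}
\item[{[2]}] {\sc Bai, Z. D.} and {\sc Hu, F.} (1999). Asymptotic theorems for urn models with nonhomogeneous generating matrices. {\em Stochastic Process. Appl.} {\bf 80} 87--101.
\item[{[3]}] {\sc Bai, Z. D.} and {\sc Hu, F.} (2005). Asymptotics in randomized urn models. {\em Ann. Appl. Probab.} {\bf 15} 914--940.
\item[{[4]}] {\sc Bickel, P. J.} and {\sc Ritov, Y.} (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A} {\bf 50} 381--393.
\item[{[5]}] {\sc DeGroot, M. H.} (1959). Unbiased sequential estimation for binomial populations. {\em Ann. Math. Statist.} {\bf 30} 80--101.
\item[{[6]}] {\sc Duan, L.} and {\sc Hu, F.} (2009). Doubly adaptive biased coin designs with heterogeneous responses. {\em J. Statist. Plann. Inference} {\bf 139} 3220--3230.
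\item[{[7]}] {\sc Efromovich, S.} and {\sc Low, M.} (1996). On optimal adaptive estimation of a quadratic functional. {\em Ann. Statist.} {\bf 24} 1106--1125.
\item[{[8]}] {\sc Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S.} and {\sc Athey, S.} (2021). Confidence intervals for policy evaluation in adaptive experiments. {\em Proc. Natl. Acad. Sci. USA} {\bf 118} e2014602118.
\item[{[9]}] {\sc Hall, P.} and {\sc Heyde, C. C.} (1980). {\em Martingale Limit Theory and Its Application}. Academic Press, New York.
\item[{[10]}] {\sc Hu, F.} and {\sc Rosenberger, W. F.} (2003). Optimality, variability, power: evaluating response-adaptive randomization procedures for treatment comparisons. {\em J. Amer. Statist. Assoc.} {\bf 98} 671--678.
\item[{[11]}] {\sc Hu, F., Rosenberger, W. F.} and {\sc Zhang, L.-X.} (2006). Asymptotically best response-adaptive randomization procedures. {\em J. Statist. Plann. Inference} {\bf 136} 1911--1922.
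\item[{[12]}] {\sc Hu, F., Zhang, L.-X.} and {\sc He, X.} (2009). Efficient randomized-adaptive designs. {\em Ann. Statist.} {\bf 37} 2543--2560.
\item[{[13]}] {\sc Ingster, Yu. I.} and {\sc Suslina, I. A.} (2003). {\em Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, New York.
\item[{[14]}] {\sc Ivanova, A.} (2003). A play-the-winner type urn design with reduced variability. {\em Metrika} {\bf 58} 1--13.
\item[{[15]}] {\sc Jiao, J.} and {\sc Han, Y.} (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\em IEEE Trans. Inform. Theory} {\bf 66} 4392--4418.
\item[{[16]}] {\sc Keane, M. S.} and {\sc O'Brien, G. L.} (1994). A Bernoulli factory. {\em ACM Trans. Model. Comput. Simul.} {\bf 4} 213--219.
\item[{[17]}] {\sc Lepski, O., Nemirovski, A.} and {\sc Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} {\bf 113} 221--253.
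\item[{[18]}] {\sc Nacu, \c S.} and {\sc Peres, Y.} (2005). Fast simulation of new coins from old. {\em Ann. Appl. Probab.} {\bf 15} 93--115.
\item[{[19]}] {\sc Robertson, D. S., Lee, K. M., L\'opez-Kolkovska, B. C.} and {\sc Villar, S. S.} (2023). Response-adaptive randomization in clinical trials: from myths to practical considerations. {\em Statist. Sci.} {\bf 38} 185--208.
\item[{[20]}] {\sc Rosenberger, W. F., Stallard, N., Ivanova, A., Harper, C. N.} and {\sc Ricks, M. L.} (2001). Optimal adaptive designs for binary response trials. {\em Biometrics} {\bf 57} 909--913.
\item[{[21]}] {\sc Sahu, S.} and {\sc Wells, M. T.} (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.
\item[{[22]}] {\sc Steele, J. M.} (1986). An Efron--Stein inequality for nonsymmetric statistics. {\em Ann. Statist.} {\bf 14} 753--758.
\item[{[23]}] {\sc Timan, A. F.} (1963). {\em Theory of Approximation of Functions of a Real Variable}. Pergamon, Oxford.
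\item[{[24]}] {\sc van der Vaart, A. W.} and {\sc Wellner, J. A.} (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.
\item[{[25]}] {\sc Villar, S. S., Bowden, J.} and {\sc Wason, J.} (2018). Response-adaptive designs for binary responses: how to offer patient benefit while being robust to time trends? {\em Pharm. Stat.} {\bf 17} 182--197.
\item[{[26]}] {\sc Wilhelmsen, D. R.} (1974). A Markov inequality in several dimensions. {\em J. Approx. Theory} {\bf 11} 216--220.
\item[{[27]}] {\sc Yagouti, R., Degenne, R.} and {\sc Kaufmann, E.} (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.
\item[{[28]}] {\sc Zelen, M.} (1969). Play the winner rule and the controlled clinical trial. {\em J. Amer. Statist. Assoc.} {\bf 64} 131--146.
\item[{[29]}] {\sc Zhang, L.-X.} (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.
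\item[{[30]}] {\sc Zhang, L.-X., Hu, F., Cheung, S. H.} and {\sc Chan, W. S.} (2011). Immigrated urn models -- theoretical properties and applications. {\em Ann. Statist.} {\bf 39} 643--671. arXiv:0812.3698.
\end{enumerate}

\end{document}
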